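# A short proof of the quasi-geometric Brownian motion law for infinite-depth ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of Hayou's theorem that the post-activation norm of a finite-width ReLU residual network is a quasi-geometric Brownian motion in the infinite-depth limit. The squared norm solves a linear stochastic differential equation. Solving it gives the representation of the norm, the absence of collapse and the moment estimates, with no approximating diffusion. We also show that one assertion of the original theorem, the closed form for the mean logarithmic growth, is false at every width $n\ge2$. It is a strict upper bound, with an error of $O(1/n)$. The variance bound is true as printed, although its original derivation uses an incorrect activation probability, and we prove it for all $n\ge2$.

## 1 Introduction

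A randomly initialized residual network whose blocks are scaled by $1/\sqrt{\text{depth}}$ becomes a diffusion as the depth grows. Three lines of work are relevant here.

- *Diffusion limits at fixed width*: Peluchetti and Favaro [2] obtained such limits for a family of ResNets. For ReLU, Hayou [1, Theorem 1] represented the post-activation norm as a quasi-geometric Brownian motion (Quasi-GBM) and gave expressions for two moments of its logarithm. This is the main theorem of [1], and we know of no other proof of it.
- *Large width and depth*: Hayou and Yang [3] showed that the two limits commute for the same architecture.
- *Hypoactivation*: Li, Nica and Roy [4] observed, in a different scaling, that fewer than half of the neurons of a ReLU ResNet are active. They conjectured a deficit of order $1/n$, on the basis of simulations and a heuristic comparison with a time-changed Brownian motion.

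The proof in [1] applies Itô's lemma to the logarithm of the norm. This function is singular at zero and is not twice differentiable. The argument therefore replaces ReLU by smooth activations, each with its own diffusion, and passes to the limit. That takes a Gronwall estimate, a small-ball estimate, uniform integrability and two non-collapse lemmas [1, Appendices B, F and G].

*What if the logarithm is taken last?* All of these steps then become unnecessary. Our contributions are as follows.

1. We prove the Quasi-GBM representation and non-collapse together, from one linear equation. The mean and the variance bound follow in a few lines, in terms of the probability $p_u$ that a neuron is active (Theorem 1).
2. The printed constants in [1] come from substituting values for $p_u$. We show that these values are incorrect, and that **the printed formula for the mean is false for every $n\ge2$**. We replace it by a two-sided estimate (Proposition 1).
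3. We prove that the variance bound nevertheless holds with its printed constants (Proposition 2).

Thus every assertion of [1, Theorem 1] is either proved as stated, or disproved and corrected. Proofs are in the appendix and use no result of [1]. The short proof is Appendix B, which does not depend on Appendices C and D.

## 2 The infinite-depth limit

Let $\phi(z)=\max(z,0)$ and $\phi'(z)=\mathbf 1_{\{z>0\}}$, both acting coordinatewise on vectors. Fix a non-zero input $x\in\mathbb R^d$. The ResNet of width $n$ and depth $L$ is

$$Y_0=W_{in}x,\qquad Y_l=Y_{l-1}+\frac1{\sqrt L}W_l\,\phi(Y_{l-1}),\quad 1\le l\le L,$$

with independent weights $W_{in}^{ij}\sim\mathcal N(0,1/d)$ and $W_l^{ij}\sim\mathcal N(0,1/n)$. In law, this is the Euler scheme of

$$dX_t=\frac1{\sqrt n}\|\phi(X_t)\|\,dB_t,\qquad X_0=W_{in}x,\tag{1}$$

where $B$ is an $n$-dimensional Brownian motion independent of $X_0$. The coefficient is Lipschitz, so (1) has a unique strong solution for all $t\ge0$. All our statements concern this solution.

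Let $(\mathcal F_t)$ be the usual filtration generated by $X_0$ and $B$, and set

$$R_t=\|\phi(X_t)\|^2,\qquad N_t=\|\phi'(X_t)\|^2,\qquad A=\{R_0>0\},\qquad q=\mathbb P(A)=1-2^{-n}.$$

So $N_t$ is the number of active neurons. A subscript $A$ denotes conditioning on $A$.

Let $v(z)=\phi(z)/\|\phi(z)\|$ when $\phi(z)\neq0$, and let $v(z)$ be the first basis vector otherwise. Define

$$\hat B_t=\int_0^t v(X_u)\cdot dB_u .$$

Since $\|v\|=1$, Lévy's characterization shows that $\hat B$ is an $(\mathcal F_t)$-Brownian motion. In particular, it is independent of $A$.

## 3 General width $n\ge1$

### 3.1 Network collapse

The network collapses if $R_t$ reaches zero, since $X$ then stops moving. The next lemma excludes this on $A$ by computing $R_t$.

**Lemma 1 (Linear dynamics of the squared norm).** *We have*

$$dR_t=R_t\Big(\frac2{\sqrt n}\,d\hat B_t+\frac{N_t}n\,dt\Big).\tag{2}$$

*Consequently, almost surely, for all $t\ge0$,*

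$$R_t=R_0\exp\Big(\frac2{\sqrt n}\hat B_t+\frac1n\int_0^t(N_u-2)\,du\Big).\tag{3}$$

*In particular, $R$ never vanishes on $A$, and $X$ is constant on $A^c$.*

The proof is in Appendix B. It uses two classical ideas. First, Itô's formula extends to functions with a Lipschitz derivative, such as $\phi^2$ (see [5, Chapter VI], or [6] for an elementary treatment). Second, a linear equation is solved by the Doléans-Dade exponential. We prove the cases we need directly.

### 3.2 Post-activation norm

For $0\le s\le t\le1$, define on $A$ the logarithmic growth factor

$$\ell_{s,t}=\log\frac{\|\phi(X_t)\|}{\|\phi(X_s)\|}.$$

Let $p_u=\mathbb E_A\,\phi'(X^1_u)$ and, for $n\ge2$, let $r_u=\mathbb E_A\,\phi'(X_u^1)\phi'(X_u^2)$.

**Theorem 1 (Quasi-GBM behaviour).** *Almost surely, for all $t\in[0,1]$,*

$$\|\phi(X_t)\|=\|\phi(X_0)\|\exp\Big(\frac1{\sqrt n}\hat B_t+\frac1n\int_0^t\mu_u\,du\Big),\qquad \mu_u=\frac12\|\phi'(X_u)\|^2-1.\tag{4}$$

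*For $0\le s\le t\le1$,*

$$\mathbb E_A\,\ell_{s,t}=\int_s^t\Big(\frac{p_u}2-\frac1n\Big)du.\tag{5}$$

*If $n\ge2$, then also*

$$\operatorname{Var}_A\ell_{s,t}\le\big(n^{-1/2}+\Gamma_{s,t}^{1/2}\big)^2(t-s),\qquad \Gamma_{s,t}=\frac14\int_s^t\Big(r_u-p_u^2+\frac{p_u-r_u}n\Big)du.\tag{6}$$

The proof is in Appendix B. Identity (4) is the square root of (3). The passage from (4) to the moments uses exchangeability and Cauchy–Schwarz, as in [1]. The quantity $\Gamma_{s,t}$ is the one defined in the proof given there, before a value is substituted for $p_u$.

### 3.3 The activation probability

For the mean, [1] takes $p_u=1/(2q)$, on the ground that $X^1_u$ is symmetric about zero. This gives the value $\big(\frac1{4q}-\frac1n\big)(t-s)$. It is correct for $n=1$, where $p_u=1$ by Lemma 1.

For $n\ge2$ the symmetry fails. A positive coordinate contributes to its own volatility, so its positive excursions end sooner than its negative ones. This is the mechanism proposed in [4]. To quantify it, let

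$$\delta_u=\tfrac12-\mathbb P(X_u^1>0).$$

By Lemma 1, $p_u=(\frac12-\delta_u)/q$.

**Proposition 1 (Hypoactivation and the mean).** *Let $n\ge2$. For almost every $u\in(0,1]$,*

$$0<\delta_u\le\frac{0.116\,(e^u-1)}n.\tag{7}$$

*Consequently, for all $0\le s<t\le1$,*

$$\frac1{4q}-\frac1n-\frac1{10qn}\ \le\ \frac{\mathbb E_A\,\ell_{s,t}}{t-s}\ <\ \frac1{4q}-\frac1n .\tag{8}$$

The proof is in Appendix C. By (5) and (7), the ratio $\mathbb E_A\,\ell_{0,t}/t$ tends to the upper bound in (8) as $t\to0$. Hence no formula of the form $c_n(t-s)$ can be correct. This also rules out the variant with $q/4$ in place of $1/(4q)$, which appears in [1, Appendix G].

For the variance, [1] substitutes a different value, $p_u=q/2$. The resulting bound remains true.

**Proposition 2 (The variance bound as printed).** *For $n\ge2$, inequality (6) also holds with $\Gamma_{s,t}$ replaced by*

$$\tilde\Gamma_{s,t}=\frac14\int_s^t\Big(\tilde r_u-\frac{q^2}4+\frac1n\Big(\frac q2-\tilde r_u\Big)\Big)du,\qquad \tilde r_u=\mathbb E\,\phi'(X^1_u)\phi'(X^2_u).$$

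*This is so whether or not the expectation defining $\tilde r_u$ is conditioned on $A$.*

The proof is in Appendix D.

## 4 Practical implications

**The change of regime survives.** In [1], the formula for the mean is used to locate a change of sign between widths $3$ and $4$. For $n\le3$ we have $\frac1{4q}<\frac1n$, so the mean growth is indeed negative. For larger widths, note that $0.116(e-2)<1/12$, so (7) gives

$$\int_0^h\delta_u\,du\le\frac{h^2}{12n},\qquad 0\le h\le1.\tag{9}$$

Hence $\mathbb E_A\,\ell_{0,t}\ge t\,(n-4q-\frac16)/(4qn)$, which is positive for all $n\ge4$ and $t\in(0,1]$.

**Wide networks.** By (8), the mean growth rate still tends to $1/4$ as $n\to\infty$.

## 5 Conclusion, discussion, and limitations

The Quasi-GBM law holds because the squared post-activation norm is both the quantity of interest and the speed of the diffusion. This makes its equation linear, and non-collapse becomes a consequence instead of a prerequisite.

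Appendices C and D are longer than the main proof. They are needed only to settle the printed constants, for which [1] has no valid argument. We do not obtain a closed form for the mean when $n\ge2$. Proposition 1 concerns the diffusion (1), and does not settle the conjecture of [4], which is posed in another scaling.

# Appendix

## A Review of stochastic calculus

We use Itô's formula for $\mathcal C^2$ functions, Girsanov's theorem and standard properties of Brownian motion [5]. We also use the three facts below. Theorem 1 needs only the first.

**Dominated convergence** [5, Theorem IV.2.12]. Let $M$ be a continuous semimartingale. If predictable processes $K^m$ converge pointwise to $K$ and are dominated by a locally bounded predictable process, then $\int K^m\,dM\to\int K\,dM$ in probability, uniformly on compact intervals.

**Time change** [5, Section V.1]. Let $M$ be a continuous local martingale in $\mathbb R^n$ with $\langle M^i,M^j\rangle=\mathbf 1_{\{i=j\}}T$. Then, on a possibly enlarged space, $M_u=V(T_u)$, where $V-M_0$ is a standard Brownian motion independent of $M_0$. Conversely, let $(T_u)$ be a continuous non-decreasing family of finite stopping times of a filtration in which $V$ is a Brownian motion, with $T_0=0$. Then $V(T_u)$ is a local martingale with these brackets in the time-changed filtration.

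**Echeverría's criterion** [7, Theorem 4.9.17], in the case we need. Consider an SDE on the unit sphere with Lipschitz coefficients and generator $\mathcal L$. If a probability measure $\nu$ satisfies $\int\mathcal Lf\,d\nu=0$ for all smooth $f$, then $\nu$ is invariant.

## B Proof of Lemma 1 and Theorem 1

**Proof of Lemma 1.** For $0<\varepsilon<1$, the function $\phi^{2+\varepsilon}$ is $\mathcal C^2$, so

$$d\,\phi(X^i_t)^{2+\varepsilon}=(2+\varepsilon)\,\phi(X_t^i)^{1+\varepsilon}\,dX^i_t+\frac{(2+\varepsilon)(1+\varepsilon)}2\,\phi(X_t^i)^{\varepsilon}\,d\langle X^i\rangle_t .$$

As $\varepsilon\to0$, we have $\phi^\varepsilon\to\phi'$ at every point, including $0$. Both integrands are bounded by the continuous process $3(1+|X^i_t|)^2$. Dominated convergence gives

$$d\,\phi(X_t^i)^2=2\phi(X_t^i)\,dX_t^i+\phi'(X_t^i)\frac{R_t}n\,dt.$$

Sum over $i$. Since $\phi(X_t)\cdot dX_t=n^{-1/2}R_t\,d\hat B_t$, we obtain (2).

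Let $E_t$ be the exponential in (3). It is positive and, by Itô's formula, it solves the same linear equation as $R$. The product rule gives $d(R_t/E_t)=0$, which proves (3). The last assertion follows from (3) and (1). ∎

**Proof of Theorem 1.** Taking square roots in (3) gives (4). Thus, on $A$,

$$\ell_{s,t}=\frac{\hat B_t-\hat B_s}{\sqrt n}+\int_s^t\Big(\frac{N_u}{2n}-\frac1n\Big)du.\tag{10}$$

Equation (1), the law of $X_0$ and the event $A$ are invariant under permutations of the coordinates. Therefore

$$\mathbb E_AN_u=np_u,\qquad \mathbb E_AN_u^2=np_u+n(n-1)r_u .$$

Since $\hat B$ is independent of $A$, the first identity gives (5). Together, the two identities give $\Gamma_{s,t}=\int_s^t\operatorname{Var}_A(N_u/2n)\,du$. Write $\operatorname{sd}$ for the standard deviation. The triangle inequality in $L_2$ and Cauchy–Schwarz yield

$$\operatorname{sd}_A(\ell_{s,t})\le\sqrt{\frac{t-s}n}+\int_s^t\operatorname{sd}_A\Big(\frac{N_u}{2n}\Big)du\le\sqrt{t-s}\,\big(n^{-1/2}+\Gamma_{s,t}^{1/2}\big).\qquad∎$$

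## C Proof of Proposition 1

We write $X$ as a time-changed Brownian motion, as the heuristic of [4] suggests. We then compare its clock with a clock that ignores the first neuron.

**Step 1: two clocks.** Write $X_u=V(T_u)$, where $T_u=\frac1n\int_0^uR_a\,da$ and $V$ is a Brownian motion started at $X_0$. Split $V=(V^1,V')$ into its first coordinate and the remaining ones, which are independent of it. With $b(a)=\|\phi(V'(a))\|^2$, we have

$$n\dot T_u=b(T_u)+\phi(X_u^1)^2.\tag{11}$$

By Lemma 1, $T_u=\inf\{a:\int_0^an\|\phi(V)\|^{-2}>u\}$, so each $T_u$ is a stopping time of $V$.

Let $\theta(a,\tau)$ solve $n\,\partial_\tau\theta=b(\theta)$ with $\theta(a,0)=a$. Near a zero $a_0$ of $b$, Lévy's modulus of continuity gives $b(a)=O\big(|a-a_0|\log\frac1{|a-a_0|}\big)$. At infinity, $b(a)=O(a\log a)$. So $\int da/b(a)$ diverges on each side of every zero, and at infinity. The solution is therefore unique and global:

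$$\theta(a,\tau)=a\quad\text{if }b(a)=0,\qquad \int_a^{\theta(a,\tau)}\frac nb=\tau\quad\text{otherwise}.$$

By uniqueness, $\theta$ is a continuous flow, non-decreasing in both arguments.

Fix $t\in(0,1]$. For $u\le t$, put

$$\Theta_u=\theta(T_u,t-u),\qquad w_u=\Theta_u-T_u\ge0 .$$

By (11), $T_{u+h}\ge\theta(T_u,h)$, so the continuous process $\Theta$ is non-decreasing. For $u<t$, we have $w_u>0$ exactly when $b(T_u)>0$. On this open set of times, differentiating $\int_{T_u}^{\Theta_u}n/b=t-u$ and using (11) gives

$$\dot\Theta_u=\frac{\phi(X_u^1)^2}n\,\frac{b(\Theta_u)}{b(T_u)}.\tag{12}$$

**Step 2: an exact formula.** Let $\Phi$ be the standard normal distribution function. Define $H(z,w)=\Phi(z/\sqrt w)$ for $w>0$, and $H(z,w)=\mathbf 1_{\{z>0\}}$ for $w\le0$. Away from the half-line $\{z=0,\ w\le0\}$, this function is smooth and satisfies $\partial_wH=\frac12\partial_z^2H$. Moreover, $\partial_wH(z,0)=0$ for $z\ne0$.

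For $u<t$, the pair $(X^1_u,w_u)$ avoids that half-line. Indeed, on $A$, if $w_u=0$ then $b(T_u)=0$, and Lemma 1 forces $X_u^1>0$. On $A^c$, we have $X^1_u=X^1_0<0$ almost surely.

Reveal the whole path $V'$ at time zero. Then $V^1$ is still a Brownian motion. In the time-changed filtration, $X^1$ is a local martingale with bracket $T$, and $\Theta$ is adapted. For $M_u=H(X_u^1,w_u)$, Itô's formula gives

$$dM_u=\partial_zH\,dX_u^1+\partial_wH\,d\Theta_u.$$

By (12), $M+K$ is therefore a local martingale on $[0,t)$, where

$$K_u=\frac1{2n}\int_0^u\psi\Big(\frac{X^1_a}{\sqrt{w_a}}\Big)\frac{b(\Theta_a)}{b(T_a)}\mathbf 1_{\{b(T_a)>0\}}\,da,\qquad\psi(z)=\phi(z)^3\,\Phi'(z).$$

The variable $X_0^1$ is symmetric and independent of $w_0$, so $\mathbb EM_0=\frac12$. Since $M$ is bounded and $K$ is non-decreasing, localization gives $\mathbb EM_u+\mathbb EK_u=\frac12$ for $u<t$.

The zero set of $V^1$ has Lebesgue measure zero, and $\dot T>0$ on $A$. Hence $\mathbb P(X_t^1=0)=0$ for almost every $t$. For such $t$, we have $M_u\to\mathbf 1_{\{X_t^1>0\}}$ almost surely as $u\uparrow t$, so $\delta_t=\mathbb EK_t$. The strong Markov property of $V$ at $T_u$ turns this into

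$$\delta_t=\frac1{2n}\int_0^t\mathbb E\,g_{t-u}(X_u)\,du,\tag{13}$$

where

$$g_\tau(z)=\mathbb E_z\Big[\psi\Big(\frac{z^1}{\sqrt{\theta(0,\tau)}}\Big)J_\tau\Big],\qquad J_\tau=\frac{b(\theta(0,\tau))}{b(0)}.$$

Here $\mathbb E_z$ refers to $V$ started at $z=(z^1,z')$, and we set $g_\tau(z)=0$ if $\phi(z')=0$.

**Step 3: the bounds.** For $\tau>0$, we have $g_\tau\ge0$, with strict inequality when $z^1,z^2>0$. With probability $1/4$, the process $X$ starts in this open set, and it then stays there for a positive time. So (13) gives $\delta_t>0$.

The process $\tau\mapsto V'(\theta(0,\tau))$ solves (1) in $n-1$ coordinates, with the same factor $n^{-1/2}$. The computation leading to (3) shows that $J_\tau$ is at most $e^\tau$ times an exponential martingale of mean one. Hence

$$\mathbb E_zJ_\tau\le e^\tau,\qquad g_\tau(z)\le\kappa\,e^\tau\mathbf 1_{\{z^1>0\}},\qquad\kappa=\max\psi=\psi(\sqrt3)<0.463.\tag{14}$$

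We have just shown that $\mathbb P(X_u^1>0)\le\frac12$ for almost every $u$. So (13) gives $\delta_t\le\kappa(e^t-1)/(4n)$, which proves (7). Finally, (5) reads

$$\mathbb E_A\,\ell_{s,t}=\Big(\frac1{4q}-\frac1n\Big)(t-s)-\frac1{2q}\int_s^t\delta_u\,du,$$

and (8) follows because $0.116(e-1)<1/5$. ∎

## D Proof of Proposition 2

Set

$$S_u=2N_u-n,\qquad y_u=\frac{\mathbb ES_u^2}n,\qquad \chi=\sqrt{e^{1/n}-1},\qquad Z_u=\exp\Big(\frac{\hat B_u}{\sqrt n}-\frac u{2n}\Big).$$

Note that $\mathbb ES_u=-2n\delta_u$. Define $\mathbb Q$ by $d\mathbb Q=Z_1\,d\mathbb P$. Estimates on $\delta_u$ below hold for almost every $u$, which suffices because they are only integrated.

### D.1 A change of measure that restores the symmetry

**Lemma 2.** *Under $\mathbb Q$, the direction $X_u/\|X_u\|$ is uniform on the sphere for every $u\in[0,1]$. In particular, $S_u$ is then a sum of $n$ independent fair signs.*

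**Proof.** By Girsanov's theorem, the change of measure adds the drift $\phi(X_u)/n$ to (1) and preserves the law of $X_0$. By Lemma 1, $X$ never vanishes. Since $\phi$ is positively homogeneous, the direction solves an autonomous SDE on the sphere with Lipschitz coefficients. As $\nabla\|\phi\|^2=2\phi$, its generator is

$$\mathcal Lf=\frac1{2n}\|\phi\|^2\Delta f+\frac1n\,\phi\cdot\nabla f=\frac1{2n}\operatorname{div}\big(\|\phi\|^2\nabla f\big),$$

where the operators in this display are those of the sphere. This has integral zero against the uniform law, which is the initial law. Echeverría's criterion concludes the proof. ∎

Under $\mathbb Q$, the process $\beta_u=\hat B_u-u/\sqrt n$ is a Brownian motion, and $Z_u^{-1}=\exp(-\beta_u/\sqrt n-u/2n)$. Therefore

$$\mathbb E_{\mathbb Q}(Z_u^{-1}-1)^2=\mathbb E_A(Z_u-1)^2=e^{u/n}-1\le u\chi^2.\tag{15}$$

### D.2 Three estimates

**The deficit $\delta_t$.** Let $f=e^{-\tau}g_\tau$. By Brownian scaling, $f(z)$ depends only on the direction of $z$. For a standard Gaussian $\zeta$ and any $c>0$,

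$$\mathbb E\,\psi(c\zeta)=\frac{c^3}{\pi(1+c^2)^2}\le\frac{3\sqrt3}{16\pi}<0.104.$$

Conditioning on $V'$ and using (14), we get $\mathbb Ef(X_0)\le0.104$. Since $0\le f\le0.463$, it follows that $\operatorname{sd}f(X_0)\le\sqrt{0.104\cdot0.359}<0.1933$. Lemma 2, (15) and Cauchy–Schwarz give

$$\mathbb Ef(X_u)=\mathbb E_{\mathbb Q}\big[Z_u^{-1}f(X_u)\big]\le0.104+0.1933\,\chi\sqrt u.$$

Insert this in (13) and use $\int_0^1e^{1-u}\sqrt u\,du<1.031$. We obtain

$$4n\delta_t\le0.36+0.4\chi.\tag{16}$$

**The second moment $y_u$.** Under $\mathbb Q$, the variable $S_u^2/n$ has mean $1$ and variance $2(n-1)/n$. Apply Jensen's inequality for the probability measure $(S_u^2/n)\,d\mathbb Q$, and then Cauchy–Schwarz:

$$y_u\ge\exp\Big(-\frac u{2n}-\frac{\mathbb E_{\mathbb Q}[\beta_u\,(S_u^2/n-1)]}{\sqrt n}\Big)\ge m_n:=\exp\Big(-\frac{1/2+\sqrt{2(n-1)}}n\Big).\tag{17}$$

**The covariance.** Let $s\le u\le t$. By the Markov property and the homogeneity of (1), $\mathbb E[S_u\mid\mathcal F_s]$ depends only on the direction of $X_s$. Lemma 2 thus gives

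$$\mathbb E[Z_sS_u]=\mathbb ES_{u-s}=-2n\delta_{u-s},\qquad\mathbb E[Z_uS_u]=0.$$

The increment $Z_u-Z_s$ is centred given $\mathcal F_0$, and $S_u$ is constant on $A^c$. Hence

$$\operatorname{Cov}_A(Z_u-Z_s,S_u)=2n\delta_{u-s}/q.$$

Next,

$$Z_u-Z_s-\frac{\hat B_u-\hat B_s}{\sqrt n}=\frac1{\sqrt n}\int_s^u(Z_a-1)\,d\hat B_a,$$

which has conditional variance at most $\chi^2(u-s)/n$ by (15). Also $\operatorname{Var}_AS_u\le\mathbb E_AS_u^2\le ny_u$, because $S_u^2$ takes its largest value on $A^c$. Since $\hat B_t-\hat B_u$ is independent of $\mathcal F_u$, we conclude that

$$\operatorname{Cov}_A\Big(\frac{\hat B_t-\hat B_s}{\sqrt n},S_u\Big)\le\frac{2n\delta_{u-s}}q+\chi\sqrt{(u-s)\,y_u}.\tag{18}$$

### D.3 Conclusion of the proof

Let $h=t-s\in(0,1]$ and $\bar y=h^{-1}\int_s^ty_u\,du$, so that $\bar y\ge m_n$. Expand the variance of (10), with $N_u/2n=S_u/4n+1/4$. By (18), (9) and Cauchy–Schwarz,

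$$\frac nh\operatorname{Var}_A\ell_{s,t}\le1+\frac h{12q}+\frac\chi4\sqrt{2h\bar y}+\frac{h\bar y}{16}.\tag{19}$$

Conditioning on $A$ increases $\tilde r_u$, and hence $\tilde\Gamma_{s,t}$. It therefore suffices to treat the unconditional expectation. From $n(n-1)\tilde r_u=\mathbb E\,N_u(N_u-1)$ and (16),

$$16n\tilde\Gamma_{s,t}=\int_s^t\Big(y_u-4(n-1)\delta_u+2^{-n}(2n-2-n2^{-n})\Big)du\ge h(\bar y-D_n),\tag{20}$$

where

$$D_n=\max\Big\{0,\ \Big(1-\frac1n\Big)(0.36+0.4\chi)-2^{-n}(2n-2-n2^{-n})\Big\}.$$

We must show that the right side of (19) is at most $\big(1+(n\tilde\Gamma_{s,t})^{1/2}\big)^2$. By (20) and $h\le1$, it is enough that $\bar y>D_n$ and

$$\frac1{3q}+\chi\sqrt{2\bar y}+\frac{D_n}4\le2\sqrt{\bar y-D_n}.\tag{21}$$

Since $\chi<1$, the right side minus the left side increases with $\bar y$. So it suffices to check (21) at a lower bound for $m_n$. The last two rows below evaluate (21) at the bounds in the first three rows, using the smallest $q$ in each column.

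| $n$ | 2, 3 | 4, 5 | 6 | 7 | 8 | 9 | $\ge10$ |
|---|---|---|---|---|---|---|---|
| $\chi\le$ | 0.81 | 0.54 | 0.43 | 0.40 | 0.37 | 0.35 | 0.33 |
| $m_n\ge$ | 0.38 | 0.47 | 0.54 | 0.56 | 0.58 | 0.60 | 0.62 |
| $D_n\le$ | 0 | 0.20 | 0.29 | 0.36 | 0.39 | 0.42 | 0.45 |
| left side $\le$ | 1.151 | 0.930 | 0.859 | 0.850 | 0.831 | 0.823 | 0.814 |
| right side $\ge$ | 1.232 | 1.039 | 1.000 | 0.894 | 0.871 | 0.848 | 0.824 |

The last column covers all $n\ge10$, because $\chi$ decreases with $n$, $m_n$ increases with $n$, and

$$D_n\le e^{-1/n}(0.36+0.4\chi)=\frac{0.36+0.4\chi}{1+\chi^2}\le0.45.$$

Thus (21) holds for every $n\ge2$. ∎
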